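# Optimal Data-Oblivious Sketching for Varying Coefficient Regression with Spatially Dependent Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian data sketching fits a varying coefficient model to $M$ linear combinations of $N$ observations, with weights chosen before the responses and predictors are seen. The result is customarily regarded as a sample of size $M$. We ask how informative $M$ such combinations can be when the predictors are themselves spatial processes. For coefficients of smoothness $\xi$ and Matérn-type predictors of smoothness $\nu$ in $d$ dimensions, we find the minimax rate over all data-oblivious sketches and all estimators, with no logarithmic gap. If $\nu<\xi$, each of the first $N^{d/(2\xi+d)}$ rows of a well-chosen sketch adds order $N^{2(\xi-\nu)/(2\xi+d)}$ to the effective sample size. A row of a Gaussian sketch or of a subsample adds at most a constant. The conjugate posterior attains the optimal rate under a sparse deterministic sketch built from local contrasts. If $\xi$ is unknown when the data are compressed, a factor $\log N$ more rows suffices, and in general this factor cannot be reduced.

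**Keywords:** Data-oblivious sketch, Local contrasts, Minimax rate, Posterior contraction, Varying coefficient models.

## 1. Introduction

We determine how much a linear sketch of a large spatial data set can reveal about spatially varying regression coefficients. The model is

$$y(u_n)=w_0(u_n)+\sum_{j=1}^P x_j(u_n)w_j(u_n)+\epsilon_n,\qquad \epsilon_n\overset{iid}{\sim}N(0,1),\quad n=1,\dots,N, \tag{1}$$

with locations $u_n\in\mathcal D=[0,1)^d$. Guhaniyogi, Baracaldo and Banerjee (2025) multiply the response and the design by an $M\times N$ Gaussian matrix $\Phi$ and fit the model to the result. For $\xi$-smooth coefficients they report the contraction rate $M^{-\xi/(2\xi+d)}$. They describe it as optimal on the grounds that compression leaves an effective sample of size $M$.

Two features of their setting invite a closer look. The locations, such as the pixels of a satellite image, are often known before any measurement is made. The predictors are functions of location, and so are typically spatially dependent. We call a sketch *data-oblivious* if it may use the locations but not the values of $y$ or $x$. What is the best such sketch with $M$ rows, and what is its effective sample size?

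Existing theory favors random projections. Their use in linear regression is analyzed by Geppert et al. (2017), Dobriban and Liu (2019) and Ahfock et al. (2021). Pilanci and Wainwright (2016) show that isotropic sketches obey the lower bounds of a sample of size $M$. Epperly and Webber (2026) prove that a random orthonormal matrix is the best oblivious sketch for least squares on worst-case data. Yang et al. (2017) retain full-data rates in kernel regression, but they sketch the coefficient space and use all the responses.

A separate literature treats a *constant* slope in the presence of a smooth intercept. Removing the intercept by differencing is an old device (Yatchew, 1997; Druckenmiller and Hsiang, 2018). Datta and Stein (2025) show that a slope between Gaussian fields is estimable when the predictor is less than $d/2$ orders smoother than the intercept. They handle noise by averaging and then differencing, and our contrast rows are a version of that operation. Huang (2026) measures information by a sum of spectral ratios and obtains minimax rates from the leading spectral modes. Engh (2026) studies inference from regional averages. These papers allow confounding, which we do not, but they do not optimize over linear summaries. Choosing linear summaries through a signal-to-noise eigenproblem is familiar in parametric Gaussian models (Tegmark et al., 1997).

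We give matching upper and lower bounds over all oblivious sketches for (1). We also show that the usual sketches miss the optimal rate by powers of $N$, and we find the cost of compressing without knowing $\xi$. To our knowledge these results are new. Section 2 constructs the sketch, Section 3 states the results, Section 4 discusses the choice of $M$, and Section 5 concludes. Proofs are in the Appendix.

## 2. Varying Coefficient Models Compressed by Local Contrasts

### 2.1 Model construction

Fix an integer $D\ge\xi$. Let $\mathcal P_r$ denote the polynomials of total degree at most $r$, and put $k=\dim\mathcal P_D$ and $q=3D+d$. Cubes are half-open and parallel to the axes. Choose powers of two $L,G,K\ge1$ with

$$r_0L\le G\le K\le 1/(r_0\ell_N). \tag{2}$$

Here $\ell_N$ is the resolution of the design, defined in Assumption (A) below. The constant $r_0$ is a power of two, fixed in Appendix C, and does not depend on $\xi$.

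Divide $\mathcal D$ into $L^d$ *cells* of side $1/L$. We expand $w_j=\sum_hB_h\gamma_{jh}$ in piecewise polynomials: each cell carries $k$ basis functions, obtained by translating and dilating a fixed orthonormal basis of $\mathcal P_D$ on the unit cube. Let $X$ have entries $x_j(u_n)B_h(u_n)$, where $x_0=1$. We use the likelihood and prior from the theoretical analysis of Guhaniyogi et al. (2025):

$$\Pi(\gamma\mid\Phi y,\Phi X)\propto N(\gamma\mid0,I)\times N(\Phi y\mid\Phi X\gamma,I). \tag{3}$$

Next divide $\mathcal D$ into $G^d$ cubes of side $1/G$, and place a *patch* $Q_i$ of side $1/K$ at the lower corner of each. We identify a function with its vector of values at the locations. The *contrast sketch* $\Phi_{L,G,K}$ has two kinds of rows.

1. Each patch contributes one unit vector $\psi_i$ that vanishes off $Q_i$, agrees on $Q_i$ with a polynomial of degree $q+1$, and is orthogonal to $\mathcal P_q$.
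2. Each cell contributes an orthonormal basis of the restrictions of $\mathcal P_D$ to its locations.

These rows exist by fact (F1) in Appendix A, and there are at most $(k+1)G^d$ of them. They are orthonormal, so $\Phi\epsilon\sim N(0,I)$ exactly.

The patch size balances two effects. A contrast of a $\nu$-smooth predictor has variance of order $NK^{-2\nu-d}$. The squared contrast of the intercept is at most of order $NK^{-2\xi-d}$, and the noise has variance one. When $\nu<\xi$, the best ratio occurs where the intercept falls to the noise level.

### 2.2 Posterior computations

The sketch has at most $(k+1)N$ nonzero entries. Once the locations are binned, it is built and applied in $O(N)$ operations. The posterior (3) factors over cells into Gaussian distributions of dimension $(P+1)k$, so an exact draw costs $O(M)$ operations.

## 3. Posterior contraction and the limits of data sketching

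### 3.1 Definitions and Notations

For vectors, $\langle\cdot,\cdot\rangle$ and $|\cdot|$ are Euclidean and $|\cdot|_1$ is the $\ell_1$ norm. For matrices, $\|\cdot\|$ is the operator norm and inequalities refer to quadratic forms. We write $\|f\|_Q=\sup_Q|f|$ and $\|w\|_2^2=\sum_{j=0}^P\int_{\mathcal D}w_j^2$. The constants in $\lesssim$ and $\asymp$ do not depend on $N,M,L,G,K,\Phi$, the true coefficients, or the nugget $\tau$ below. All statements are for sufficiently large $N$.

Fix $C_0>0$. Let $\mathcal F_\xi$ consist of the continuous $f$ with $\|f\|_{\mathcal D}\le C_0$ such that

$$\min_{p\in\mathcal P_D}\|f-p\|_Q\le C_0\ell^\xi\quad\text{for every cube }Q\subset\mathcal D\text{ of side }\ell.$$

This is a Hölder–Zygmund ball, and it contains a ball of $C^\xi$. The minimax risk of a sketch is

$$\mathcal R_\xi(\Phi)=\inf_{\hat w}\ \sup_{w_0^*,\dots,w_P^*\in\mathcal F_\xi}\mathbb E^*\|\hat w-w^*\|_2^2 .$$

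The expectation is over $x$, $\epsilon$ and $\Phi$. The estimator may use $\Phi$, $\Phi y$ and all the *uncompressed* predictors.

For $\alpha>0$, let $R_\alpha$ be the $N\times N$ Matérn matrix with entries $\int e^{\mathrm i\omega^T(u_n-u_{n'})}(1+|\omega|^2)^{-\alpha-d/2}d\omega$. After deleting redundant rows of $\Phi$, define

$$\mathcal I_\xi(\Phi)=\operatorname{tr}\Big[\{\Phi(R_\xi+I)\Phi^T\}^{-1}\Phi(R_\nu+\tau^2I)\Phi^T\Big].$$

Finally, put $K_\xi=N^{1/(2\xi+d)}$ and $M_\xi=\min(M,K_\xi^d)$. The effective sample size and the rate are

$$\mathcal N_\xi(M)=\tau^2M+\begin{cases}M_\xi\,K_\xi^{2(\xi-\nu)},&\nu\le\xi,\\ M_\xi^{1-2(\nu-\xi)/d},&\nu>\xi,\end{cases}\qquad \theta_\xi^2(M)=M^{-2\xi/d}+\mathcal N_\xi(M)^{-2\xi/(2\xi+d)}. \tag{4}$$

### 3.2 Assumptions, Framework and Main Results

**(A)** For some $\ell_N$ with $\ell_N^d\lesssim(\log N)/N$, every cube in $\mathcal D$ of side $\ell\ge\ell_N$ contains $\asymp N\ell^d$ locations.

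**(B)** The predictors are $x_j(u_n)=z_j(u_n)+\tau\zeta_{jn}$, with $0\le\tau\le1$ and $\zeta_{jn}\sim N(0,1)$. Each $z_j$ is a centered stationary Gaussian field with spectral density $\asymp(1+|\omega|^2)^{-\nu-d/2}$. All $z_j$, $\zeta_{jn}$ and $\epsilon_n$ are independent, and $P\ge1$ is fixed.

**(C)** The true coefficients are nonrandom members of $\mathcal F_\xi$, and $0<\nu<\xi+d/2$.

**(D)** The sketch has at most $M$ rows, $1\le M\le N$, and is independent of $(x,\epsilon)$. Its law may depend on the locations and on $\xi,\nu,\tau$.

Assumption (A) forces $\ell_N^{-d}\lesssim N$. It holds on a regular grid with $\ell_N^d\asymp1/N$. By Chernoff's bound on dyadic cubes, it also holds with probability tending to one for independent locations whose density is bounded above and below. We then condition on the locations. The range of $\nu$ in (C) is the estimability range of Datta and Stein (2025). These assumptions are in force throughout.

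The first lemma decomposes Matérn matrices by scale.

**Lemma 1.** *There are positive semidefinite matrices $A_0,A_1,\dots$ with*

$$\operatorname{rank}A_s\lesssim2^{sd},\qquad\max_n(A_s)_{nn}\lesssim1,\qquad\|A_s\|\lesssim N\max(2^{-s},\ell_N)^d,$$

*such that $S_\alpha:=\sum_s4^{-s\alpha}A_s\asymp R_\alpha$ for $0<\alpha\le D+d/2$. For $1\le K\le1/\ell_N$, the tail $S_\alpha^{>K}=\sum_{2^s>K}4^{-s\alpha}A_s$ has norm $\lesssim NK^{-2\alpha-d}$ and diagonal entries $\lesssim K^{-2\alpha}$. Moreover,*

$$S_\alpha\lesssim K^{2(\beta-\alpha)}S_\beta+NK^{-2\alpha-d}I\qquad(\alpha\le\beta). \tag{5}$$

*Proof.* See Appendix A.

The next two lemmas give a lower bound for any sketch and an upper bound for the contrast sketch.

**Lemma 2.** *Every sketch satisfies*

$$\mathcal R_\xi(\Phi)\gtrsim M^{-2\xi/d}+\{1+\mathbb E\,\mathcal I_\xi(\Phi)\}^{-2\xi/(2\xi+d)}.$$

*Proof.* See Appendix B.

**Lemma 3.** *Under (2), the posterior (3) with $\Phi=\Phi_{L,G,K}$ satisfies*

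$$\sup_{w^*}\mathbb E^*\!\int\|w-w^*\|_2^2\,d\Pi\lesssim L^{-2\xi}+\frac{L^d}{G^d}\cdot\frac{1+NK^{-2\xi-d}}{\tau^2+NK^{-2\nu-d}}.$$

*Proof.* See Appendix C.

Optimizing both bounds gives the main result.

**Theorem 4.** *Every sketch satisfies $\mathcal R_\xi(\Phi)\gtrsim\theta_\xi^2(M)$. If $\tau=0$ or $M\lesssim\ell_N^{-d}$, there is a contrast sketch with at most $M$ rows for which*

$$\sup_{w^*}\mathbb E^*\!\int\|w-w^*\|_2^2\,d\Pi\lesssim\theta_\xi^2(M).$$

*(For $M$ below a constant, the empty sketch is used.) In that case $\inf_\Phi\mathcal R_\xi(\Phi)\asymp\theta_\xi^2(M)$, and the posterior contracts at the optimal rate $\theta_\xi(M)$.*

*Proof.* See Appendix D.

The side condition is vacuous on a grid and always permits $M\le N/\log N$. The lower bound already holds for the loss in a single slope.

Call a sketch *isotropic* if the orthogonal projection onto its row space has expectation $\lesssim(M/N)I$. This is the condition of Pilanci and Wainwright (2016). Gaussian, randomized Hadamard and Clarkson–Woodruff sketches satisfy it.

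**Theorem 5.** *(i) If $\Phi$ is isotropic, or selects $M$ observations by any oblivious rule, then*

$$\mathcal R_\xi(\Phi)\gtrsim\big\{M^{1-2\nu/(2\xi+d)}+\tau^2M\big\}^{-2\xi/(2\xi+d)}.$$

*(ii) If $\nu\le\xi$ and $\Phi$ averages over a partition of $\mathcal D$ into $M\le K_\xi^d$ congruent cubes, then*

$$\mathcal R_\xi(\Phi)\gtrsim\big\{M^{1+2(\xi-\nu)/d}\big\}^{-2\xi/(2\xi+d)}.$$

*Proof.* See Appendix E.

When $\tau=0$, a Gaussian sketch therefore does not even attain $M^{-\xi/(2\xi+d)}$. The reason is that a continuous predictor is nearly collinear with the intercept on small cells. There is no formal conflict with Guhaniyogi et al. (2025). Their Assumption (E) gives the predictor matrix the same null space before and after compression, which is impossible with an intercept and $M<N$.

Their optimality claim is correct for spatially independent predictors, as used in their simulations. If the fields $z_j$ are absent, the proof of Lemma 2 applies with $R_\nu=0$. Then $\mathcal I_\xi\le M$, and no oblivious sketch improves on $M^{-\xi/(2\xi+d)}$.

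The best patch size depends on $\xi$, and compression cannot be undone. The last theorem concerns one sketch that must serve a range of smoothness levels. The estimator is still allowed to know $\xi$.

**Theorem 6.** *Let $\nu<\xi_0<\xi_1\le D$ and $M\ge\log N$.*

*(i) One deterministic sketch with at most $M$ rows satisfies $\mathcal R_\xi(\Phi)\lesssim\theta_\xi^2(M/\log N)$ for all $\xi\in[\xi_0,\xi_1]$.*

*(ii) For every sketch whose law does not depend on $\xi$,*

$$\mathcal R_\xi(\Phi)\gtrsim\Big\{\frac M{\log N}K_\xi^{2(\xi-\nu)}\Big\}^{-2\xi/(2\xi+d)}$$

*on a subset of $[\xi_0,\xi_1]$ with at least half its Lebesgue measure.*

*Proof.* See Appendix F.

The two bounds agree when $K_\xi^{d(1-\nu/\xi)}\le M/\log N\le K_\xi^d$. Unknown smoothness usually costs nothing under integrated squared error. Here it costs a logarithm, because a row can be tuned to only a bounded number of dyadic scales.

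## 4. Choice of the compression matrix and its dimension

For $\tau=0$ and $\nu<\xi$, the optimal rate has three regimes:

$$\theta_\xi(M)\asymp\begin{cases}M^{-\xi/d},&M\le K_\xi^{d(1-\nu/\xi)},\\ \{MK_\xi^{2(\xi-\nu)}\}^{-\xi/(2\xi+d)},&K_\xi^{d(1-\nu/\xi)}\le M\le K_\xi^d,\\ N^{-\xi(2\xi+d-2\nu)/(2\xi+d)^2},&M\ge K_\xi^d.\end{cases}$$

The last line includes $M=N$, so it is the minimax rate for the uncompressed data. Order $N^{d/(2\xi+d)}$ rows are thus necessary and sufficient to retain that rate. An isotropic sketch needs order $N$ rows.

Guhaniyogi et al. (2025) recommend $M\approx10\sqrt N$ on empirical grounds. If $\tau=0$ and $\xi\ge d/2$, a contrast sketch of that size has the full-data rate. A Gaussian sketch of that size achieves at most half the exponent.

Table 1 takes $d=2$, $\xi=2$, $\tau=0$ and predictors with exponential covariance, so that $\nu=1/2$.

| | $M=N^{1/4}$ | $M=N^{1/3}$ | $M=N^{1/2}$ |
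|---|---|---|---|
| Contrast sketch (optimal) | $1/4$ | $5/18$ | $5/18$ |
| Block averages | $\le5/24$ | $\le5/18$ | $\le5/18$ |
| Benchmark $M^{-\xi/(2\xi+d)}$ | $1/12$ | $1/9$ | $1/6$ |
| Gaussian sketch or subsample | $\le5/72$ | $\le5/54$ | $\le5/36$ |

*Table 1: The exponent $a$ in the rate $N^{-a}$. Larger is better.*

## 5. Summary

With spatially dependent predictors, the best oblivious sketch has effective sample size $\mathcal N_\xi(M)$, which can exceed $M$ by a power of $N$. Local contrasts attain it in linear time with a conjugate Gaussian posterior.

The results concern rates. We have not optimized constants or examined finite-sample performance. The upper bounds assume Gaussian predictors of a common smoothness, a known noise variance, and a basis dimension chosen using $\xi$, $\nu$ and $\tau$. The lower bounds use only the first two moments of the predictors.

## Appendix A. Preliminaries and Proof of Lemma 1

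Let $\|f\|_{(\alpha)}$ be the norm of the Sobolev space $H^{\alpha+d/2}(\mathbb R^d)$. For a function on the unit cube it denotes the smallest norm of an extension. If $f$ is given on a cube, $f^\sim$ denotes its rescaling to the unit cube. We use five standard facts.

**(F1) Polynomials.** There is $r_1$ such that the following hold for $p,p'\in\mathcal P_{q+D+1}$.

- If a cube $Q$ is cut into $r^d$ congruent cubes with $r\ge r_1$, then $|p|\ge\|p\|_Q/2$ throughout $\gtrsim r^d$ of them.
- If $Q\subset\mathcal D$ has side $\ell\ge r_1\ell_N$, then $\sum_{u_n\in Q}p(u_n)^2\asymp N\ell^d\|p\|_Q^2$.
- $\|pp'\|_Q\asymp\|p\|_Q\|p'\|_Q$.

The first holds because polynomials of norm one on the unit cube are uniformly Lipschitz. The second follows from the first and (A). The third follows by compactness.

**(F2) Duality.** For a finite signed measure $\mu$,

$$\int|\hat\mu(\omega)|^2(1+|\omega|^2)^{-\alpha-d/2}d\omega\asymp\sup_{\|f\|_{(\alpha)}\le1}\Big(\int f\,d\mu\Big)^2.$$

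This describes $g^TR_\alpha g$ for $g\in\mathbb R^N$. With $\alpha=\nu$, it also describes $\operatorname{Var}\int z_j\,d\mu$.

**(F3) Bramble–Hilbert lemma** (Dupont and Scott, 1980). Let $\mathsf P_Q$ be the $L_2(Q)$ projection onto polynomials of degree less than $\nu+d/2$. Let $[f]_Q$ be the Sobolev–Slobodeckij seminorm of order $\nu+d/2$ on $Q$. If $Q$ has side $\ell$, then

$$\|f-\mathsf P_Qf\|_Q\lesssim\|(f-\mathsf P_Qf)^\sim\|_{(\nu)}\lesssim\ell^\nu[f]_Q .$$

For disjoint cubes, $\sum_i[f]_{Q_i}^2\lesssim\|f\|_{(\nu)}^2$.

**(F4) Bumps.** Fix $\delta\in C_c^\infty((0,1)^d)$ with $0\le\delta\le1$ and $\delta=1$ on $[1/4,3/4]^d$. For an integer $L\ge1$, let $\delta_1,\dots,\delta_{L^d}$ be its copies on the cubes of the grid of side $1/L$. For functions $f_h$ on these cubes,

$$\Big\|\sum_h\delta_hf_h\Big\|_{(\alpha)}^2\lesssim L^{2\alpha}\sum_h\|f_h^\sim\|_{(\alpha)}^2 .$$

At integer Sobolev orders this follows from Leibniz's rule, scaling and disjointness. Interpolation gives the other orders, uniformly on bounded ranges.

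**(F5) Hypercontractivity** (Janson, 1997, Chapter 5). For each finite $r\ge2$, the $L^r$ and $L^2$ norms of a polynomial of degree at most two in jointly Gaussian variables are comparable, with constants depending only on $r$.

*Proof of Lemma 1.* Take a compactly supported orthonormal wavelet basis $\{2^{sd/2}\varphi_{sa}\}$ of $L_2(\mathbb R^d)$ of class $C^{D+d+1}$. Here $s\ge0$ is the level, and level zero includes the scaling functions. Uniformly for $0<\alpha\le D+d/2$,

$$\Big\|\sum_{s,a} c_{sa}\varphi_{sa}\Big\|_{(\alpha)}^2\asymp\sum_{s,a}4^{s\alpha}c_{sa}^2$$

(Meyer, 1992). Put $A_s=\sum_a\varphi_{sa}\varphi_{sa}^T$. Then (F2) gives $g^TR_\alpha g\asymp\sum4^{-s\alpha}\langle\varphi_{sa},g\rangle^2=g^TS_\alpha g$.

At level $s$ the functions are uniformly bounded, their supports have bounded overlap, and $\lesssim2^{sd}$ of them meet $\mathcal D$. This gives the rank and diagonal bounds. Each support contains $\lesssim N\max(2^{-s},\ell_N)^d$ locations, so Cauchy–Schwarz gives the norm bound. Summing over $2^s>K$ gives the tail bounds. The remaining levels of $S_\alpha$ sum to at most $K^{2(\beta-\alpha)}S_\beta$, which proves (5). ∎

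## Appendix B. Proof of Lemma 2

In all lower bounds we take the rows of $\Phi$ to be orthonormal, which changes neither $\mathcal R_\xi$ nor $\mathcal I_\xi$. Put $W=\Phi^T(I+\Phi S_\xi\Phi^T)^{-1}\Phi$. Lemma 1 gives

$$\mathcal I_\xi(\Phi)\asymp\operatorname{tr}(WS_\nu)+\tau^2\operatorname{tr}W .$$

Clearly $W\le\Phi^T\Phi$, so $\operatorname{tr}W\le M$. Also $(I+S_\xi)^{1/2}W(I+S_\xi)^{1/2}$ is an orthogonal projection of rank at most $M$. Hence

$$W\le(I+S_\xi)^{-1},\qquad\operatorname{tr}(WA)\le b\min(M,\operatorname{rank}A)\quad\text{if }0\le A\le bS_\xi. \tag{6}$$

*Step 1: a prior on $\mathcal F_\xi$.* For integers $L,J\ge1$, set $w_2=\dots=w_P=0$ and

$$w_0=c\sum_{s\le J}\sum_a2^{-s\xi}\vartheta_{sa}\varphi_{sa},\qquad w_1=cL^{-\xi}\sum_{h\le L^d}\vartheta_h\delta_h,$$

using only wavelets that meet $\mathcal D$. The $\vartheta$'s are independent with density $\cos^2(\pi v/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$.

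On a cube of side $\ell$, replace each level of $w_0$ with $2^s\ell\le1$ by its Taylor polynomial of degree $D$, and discard the other levels. The error is at most a constant times

$$c\sum_{2^s\ell\le1}2^{-s\xi}(2^s\ell)^{D+1}+c\sum_{2^s\ell>1}2^{-s\xi}\lesssim c\,\ell^\xi .$$

The same argument applies to the single level of $w_1$, and both functions are bounded by a constant times $c$. Thus they belong to $\mathcal F_\xi$ for a small $c$ independent of $J$ and $L$.

*Step 2: the van Trees inequality.* Given $(x,\Phi)$, the observation has the form $\Phi y\sim N(V_0\vartheta^{(0)}+V_1\vartheta^{(1)},I)$, where the two blocks parametrize $w_0$ and $w_1$. Here $V_1=cL^{-\xi}\Phi T$, where $T$ has columns $x_1\delta_h$. Moreover $V_0V_0^T\to c^2\Phi S_\xi\Phi^T$ as $J\to\infty$.

Write $V=(V_0,V_1)$. The matrix van Trees inequality states that the Bayes mean squared error matrix of any estimator of $\vartheta$ is at least $(\pi^2I+V^TV)^{-1}$ (Van Trees, 1968; Gill and Levit, 1995). The block of this inverse belonging to $w_1$ is

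$$\big\{\pi^2I+V_1^T(I+\pi^{-2}V_0V_0^T)^{-1}V_1\big\}^{-1}.$$

Project $\hat w_1$ onto the span of the $\delta_h$, average over $(x,\Phi)$, and let $J\to\infty$. This gives

$$\mathcal R_\xi(\Phi)\gtrsim L^{-2\xi-d}\,\mathbb E\operatorname{tr}\big(I+L^{-2\xi}T^TWT\big)^{-1}. \tag{7}$$

*Step 3: the information in all the bumps together.* We claim that, for fixed $\Phi$,

$$\mathbb E_x\operatorname{tr}(T^TWT)\lesssim L^{2\xi+d}+\mathcal I_\xi(\Phi). \tag{8}$$

Let $\mathsf P_h$ be the projection of (F3) on the $h$th cube, and split

$$x_1\delta_h=\delta_h\mathsf P_hz_1+\delta_h(z_1-\mathsf P_hz_1)+\tau\delta_h\zeta_1 .$$

It suffices to bound the three contributions separately. The last is at most $\tau^2\operatorname{tr}W$, because $\sum_h\delta_h^2\le1$.

For the first, (F2) gives $\langle f,g\rangle^2\lesssim\|f\|_{(\xi)}^2\,g^T(I+S_\xi)g$ for all $g$. Hence $f^TWf\lesssim\|f\|_{(\xi)}^2$ by (6). The coefficients of $(\mathsf P_hz_1)^\sim$ have bounded variance, so (F4) gives $\mathbb E\|\delta_h\mathsf P_hz_1\|_{(\xi)}^2\lesssim L^{2\xi}$. The sum over $h$ is $\lesssim L^{2\xi+d}$.

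For the second, put $v_h=\delta_h(z_1-\mathsf P_hz_1)$. By (F2) and Cauchy–Schwarz, every $g\in\mathbb R^N$ satisfies

$$\sum_h\mathbb E\langle v_h,g\rangle^2\asymp\sup\Big\{\Big\langle\sum_h\delta_h(f_h-\mathsf P_hf_h),g\Big\rangle^2:\ \sum_h\|f_h\|_{(\nu)}^2\le1\Big\}.$$

By (F3) and (F4), the function in the inner product has $\|\cdot\|_{(\nu)}\lesssim1$. The supremum is therefore $\lesssim g^TS_\nu g$. Thus $\sum_h\mathbb Ev_hv_h^T\lesssim S_\nu$, and this contribution is $\lesssim\operatorname{tr}(WS_\nu)$. This proves (8).

*Step 4: two choices of $L$.* The matrix $T^TWT$ has rank at most $M$. With $L=\lceil(2M)^{1/d}\rceil$, the trace in (7) is at least $L^d/2$, so $\mathcal R_\xi\gtrsim M^{-2\xi/d}$. For any $L$, Jensen's inequality and (8) give

$$\mathcal R_\xi(\Phi)\gtrsim\frac{L^{-2\xi}}{1+L^{-2\xi-d}\,\mathbb E\,\mathcal I_\xi(\Phi)}.$$

Taking $L=\lceil(1+\mathbb E\,\mathcal I_\xi)^{1/(2\xi+d)}\rceil$ completes the proof. ∎

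## Appendix C. Proof of Lemma 3

The posterior factors over cells, so fix one cell $Q$. It contains $m=(G/L)^d\ge r_0^d$ patches. Take $r_0\ge r_1$ and put

$$\lambda=\tau^2+NK^{-2\nu-d},\qquad\eta=1+NK^{-2\xi-d},\qquad\Delta=L^{-2\xi}+\eta/(m\lambda).$$

On $Q$ write $w_j^*=p_j^*+\varrho_j$, with $p_j^*\in\mathcal P_D$ and $\|\varrho_j\|_Q\lesssim L^{-\xi}$. Let $\gamma^*=(\gamma_0^*,\gamma_+^*)$ collect the basis coefficients of the $p_j^*$, where $+$ denotes the slopes. Then $|\gamma^*|\lesssim1$. It suffices to show that $\mathbb E^*\int|\gamma-\gamma^*|^2d\Pi\lesssim\Delta$, since averaging over cells gives the lemma.

*Step 1: contrasts of a predictor.* Let $g_i$ be supported in $Q_i$ and orthogonal to $\mathcal P_{2D+d}$. Let $g$ be any vector supported in $Q_i$. We show that

$$\operatorname{Var}\Big\langle x_j,\sum_ig_i\Big\rangle\lesssim\lambda\sum_i|g_i|^2, \tag{9}$$

$$|\operatorname{Cov}(\langle x_j,g_i\rangle,\langle x_j,g\rangle)|\lesssim\lambda|g_i||g|, \tag{10}$$

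$$\operatorname{Var}\langle x_j,g\rangle\gtrsim\lambda|g|^2\quad\text{if }g\text{ agrees on }Q_i\text{ with some }p\in\mathcal P_{q+D+1}. \tag{11}$$

The nugget accounts for the term $\tau^2$ in each, so consider $z_j$. Note that $|g|_1^2\lesssim NK^{-d}|g|^2$ on a patch.

For (9), orthogonality and (F3) give $|\langle f,g_i\rangle|\lesssim(NK^{-2\nu-d})^{1/2}|g_i|\,[f]_{Q_i}$. Sum over $i$, and apply Cauchy–Schwarz and (F2).

For (10), Taylor expansion of $u\mapsto e^{\mathrm i\omega^Tu}$ on $Q_i$ gives $|\hat g_i(\omega)|\lesssim|g_i|_1\min(1,|\omega|/K)^{2D+d+1}$. Since $0<2\nu<2D+d$, the covariance is at most a constant times

$$|g_i|_1|g|_1\int\min(1,|\omega|/K)^{2D+d+1}|\omega|^{-2\nu-d}d\omega\lesssim NK^{-2\nu-d}|g_i||g|.$$

For (11), let $f$ be $p$ times a smooth cutoff that equals one on $Q_i$ and vanishes off the concentric double cube. Then $\langle f,g\rangle=|g|^2$. Scaling and (F1) give $\|f\|_{(\nu)}^2\lesssim K^{2\nu}\|p\|_{Q_i}^2\lesssim K^{2\nu+d}|g|^2/N$. Now apply (F2).

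*Step 2: the sketched design.* Let $\Psi$ hold the $m$ contrast rows of the cell, and let $Z$ be the $m\times Pk$ matrix with entries $\langle x_j,B_h\psi_i\rangle$. A unit vector $v\in\mathbb R^{Pk}$ defines polynomials $p_1,\dots,p_P\in\mathcal P_D$ with $(Zv)_i=\sum_j\langle x_j,p_j\psi_i\rangle$.

Each $p_j\psi_i$ is orthogonal to $\mathcal P_{2D+d}$. By (F1), $|p_j\psi_i|\asymp\|p_j\|_{Q_i}$ and $\sum_{i,j}\|p_j\|_{Q_i}^2\asymp m$. So (9) and (11) yield

$$\operatorname{Cov}(Zv)\lesssim\lambda I,\qquad\operatorname{tr}\operatorname{Cov}(Zv)\gtrsim\lambda m. \tag{12}$$

It follows that at least $m'=\lceil cm\rceil$ eigenvalues of $\operatorname{Cov}(Zv)$ exceed $c\lambda$, for a constant $c>0$ independent of $r_0$.

Put $\bar Z=Z/\sqrt{m\lambda}$. The bound $\Pr(\chi^2_n\le nt)\le(et)^{n/2}$ gives $\Pr(|\bar Zv|\le t)\le(Ct)^{m'}$. By (12) and (F5), $\Pr(\|\bar Z\|>1/t)\lesssim t^{17}$. Let $\varsigma$ be the least singular value of $\bar Z$. A net of mesh $t^2$ on the unit sphere shows that, for $t<1$,

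$$\Pr(\varsigma\le t)\le(3/t^2)^{Pk}(2Ct)^{m'}+\Pr(\|\bar Z\|>1/t).$$

Fix $r_0$ so large that $m'\ge2Pk+17$. Then $\Pr(\varsigma\le t)\lesssim t^{17}$ for $t\le\min\{1,1/(2C)\}$, and hence $\mathbb E\varsigma^{-16}\lesssim1$.

*Step 3: least squares for the slopes.* We have $\Psi y=Z\gamma_+^*+\mathbf e$, where

$$\mathbf e_i=\langle w_0^*,\psi_i\rangle+\sum_{j\ge1}\langle x_j,\varrho_j\psi_i\rangle+\langle\epsilon,\psi_i\rangle .$$

Since $\psi_i\perp\mathcal P_D$, the square of the first term is $\lesssim NK^{-2\xi-d}$. On $Q_i$, the function $\varrho_j$ is a polynomial in $\mathcal P_D$ of size $\lesssim L^{-\xi}$ plus a remainder of size $\lesssim K^{-\xi}$. Apply (9) to the polynomial, and $\operatorname{Var}\langle x_j,g\rangle\lesssim|g|_1^2$ to the remainder. This gives

$$\mathbb E|\mathbf e|^2\lesssim m(\lambda L^{-2\xi}+\eta).$$

Let $\mathbf a$ be a column of $Z$. By (10), $|\mathbb E\,\mathbf a^T\mathbf e|\lesssim m\lambda L^{-\xi}$. The pair $(\mathbf a,\mathbf e)$ is jointly Gaussian and $\mathbf a$ is centered. Writing $\Sigma$ for its covariance blocks, Isserlis' formula gives

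$$\operatorname{Var}(\mathbf a^T\mathbf e)=(\mathbb E\mathbf e)^T\Sigma_{aa}(\mathbb E\mathbf e)+\operatorname{tr}(\Sigma_{aa}\Sigma_{ee})+\operatorname{tr}(\Sigma_{ae}^2)\le2\|\Sigma_{aa}\|\,\mathbb E|\mathbf e|^2 .$$

Here we used $\|\Sigma_{ae}\|_F^2\le\|\Sigma_{aa}\|\operatorname{tr}\Sigma_{ee}$. Together with (12), this shows $\mathbb E|Z^T\mathbf e|^2\lesssim(m\lambda)^2\Delta$.

The estimator $\hat\gamma_+=(Z^TZ)^{-1}Z^T\Psi y$ satisfies $|\hat\gamma_+-\gamma_+^*|\le\varsigma^{-2}|Z^T\mathbf e|/(m\lambda)$. Cauchy–Schwarz, Step 2 and (F5) now give

$$\big(\mathbb E|\hat\gamma_+-\gamma_+^*|^4\big)^{1/2}\lesssim\Delta. \tag{13}$$

*Step 4: least squares for the intercept.* Let $U$ hold the $k$ polynomial rows of the cell, and let $B$ hold its $k$ basis vectors as columns. Then $\Psi B=0$. By (F1), the square matrix $UB$ has singular values $\asymp(N/L^d)^{1/2}$. The joint least squares estimator is therefore $\hat\gamma=(\hat\gamma_0,\hat\gamma_+)$, with

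$$\hat\gamma_0-\gamma_0^*=(UB)^{-1}U\Big\{\varrho_0+\sum_{j\ge1}x_j(w_j^*-\hat w_j)+\epsilon\Big\},$$

where $\hat w_j$ is the fitted polynomial. Put $\bar x^2=(L^d/N)\sum_{j\ge1}\sum_{u_n\in Q}x_j(u_n)^2$, so that $\mathbb E\bar x^4\lesssim1$. Then

$$|\hat\gamma_0-\gamma_0^*|^2\lesssim L^{-2\xi}+\bar x^2\big(L^{-2\xi}+|\hat\gamma_+-\gamma_+^*|^2\big)+L^d|U\epsilon|^2/N .$$

Since $L^dm\lambda\le K^d\lambda\lesssim N$, we have $L^d/N\lesssim\Delta$. Thus (13) gives $\mathbb E|\hat\gamma-\gamma^*|^2\lesssim\Delta$.

*Step 5: the posterior.* Let $\Gamma$ be the Gram matrix of the sketched design in the cell. The posterior is Gaussian with mean $(\Gamma+I)^{-1}\Gamma\hat\gamma$ and covariance $(\Gamma+I)^{-1}$. Hence

$$\int|\gamma-\gamma^*|^2d\Pi\le2|\hat\gamma-\gamma^*|^2+(2|\gamma^*|^2+1)\operatorname{tr}\Gamma^{-1}.$$

Finally, $\Gamma^{-1}=\operatorname{Cov}(\hat\gamma\mid x)$, so $\mathbb E\operatorname{tr}\Gamma^{-1}\le\mathbb E|\hat\gamma-\gamma^*|^2\lesssim\Delta$. ∎

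## Appendix D. Proof of Theorem 4

*Lower bound.* Since $\mathcal N_\xi(M)\ge1$, Lemma 2 reduces the claim to $\mathcal I_\xi(\Phi)\lesssim\mathcal N_\xi(M)$. The nugget contributes at most $\tau^2M$. Split $S_\nu$ at $K=K_\xi$. By Lemma 1 and $W\le\Phi^T\Phi$,

$$\operatorname{tr}(WS_\nu^{>K})\le\min\big\{M\|S_\nu^{>K}\|,\operatorname{tr}S_\nu^{>K}\big\}\lesssim M_\xi K^{2(\xi-\nu)}.$$

This is at most $\mathcal N_\xi(M)$ in both cases of (4), because $K\ge M_\xi^{1/d}$.

If $\nu\le\xi$, the matrix $S_\nu-S_\nu^{>K}$ is at most $K^{2(\xi-\nu)}S_\xi$ and has rank $\lesssim K^d$. By (6) it contributes $\lesssim M_\xi K^{2(\xi-\nu)}$. For any $\nu$, applying (6) level by level gives

$$\operatorname{tr}\{W(S_\nu-S_\nu^{>K})\}\lesssim\sum_{2^s\le K}4^{s(\xi-\nu)}\min(M,2^{sd}). \tag{14}$$

If $\nu>\xi$, then $0<2(\nu-\xi)<d$, and this sum is $\lesssim M_\xi^{1-2(\nu-\xi)/d}$.

*Upper bound.* Let $K^\circ$ be the power of two in $[K_\xi,2K_\xi)$. For large $N$ we have $K^\circ\le1/(r_0\ell_N)$. Choose $G$ and $K$ as follows.

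- Suppose $\tau^2M$ is the smaller term of $\mathcal N_\xi(M)$. Let $G$ be the largest power of two with $(k+1)G^d\le M_\xi$. Take $K=K^\circ$ if $\nu\le\xi$, and $K=G$ otherwise.
- Otherwise, let $G$ be the largest power of two with $(k+1)G^d\le M$ and $G\le1/(r_0\ell_N)$. The side condition gives $G^d\asymp M$. Take $K=\max(G,K^\circ)$.

If this does not produce $G\ge r_0$, then $M$ is bounded, and the prior with $L=1$ already satisfies the claim. In every other case, substitution gives

$$G^d\,\frac{\tau^2+NK^{-2\nu-d}}{1+NK^{-2\xi-d}}\gtrsim\mathcal N_\xi(M).$$

Let $L$ be the largest power of two not exceeding $\min\{G/r_0,\mathcal N_\xi(M)^{1/(2\xi+d)}\}$. Lemma 3 bounds the posterior risk by a constant times

$$G^{-2\xi}+\mathcal N_\xi(M)^{-2\xi/(2\xi+d)}.$$

Now $G^{-2\xi}\lesssim M^{-2\xi/d}+N^{-2\xi/(2\xi+d)}$ and $\mathcal N_\xi(M)\le2N$, so this is $\lesssim\theta_\xi^2(M)$. Jensen's inequality gives the same bound for the posterior mean, and Markov's inequality gives contraction. ∎

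## Appendix E. Proof of Theorem 5

(i) Take $K=M^{1/(2\xi+d)}$. The bound (14) holds for this $K$ too, and its right side is $\lesssim K^{2\xi+d-2\nu}$. The diagonal entries of $S_\nu^{>K}$ are $\lesssim K^{-2\nu}$. For either kind of sketch it follows that

$$\mathbb E\operatorname{tr}(WS_\nu^{>K})\le\mathbb E\operatorname{tr}(\Phi^T\Phi S_\nu^{>K})\lesssim MK^{-2\nu}.$$

Thus $\mathbb E\,\mathcal I_\xi\lesssim M^{1-2\nu/(2\xi+d)}+\tau^2M$, and Lemma 2 applies.

(ii) Write $M=K^d$, and let the rows of $\Phi$ be the normalized indicators of the cubes. For $g\in\mathbb R^M$, put $f=\sum_hg_h\delta_h$, with bumps on the same cubes. Assumption (A) gives $\langle f,\Phi^Tg\rangle\gtrsim(N/K^d)^{1/2}|g|^2$, and (F4) gives $\|f\|_{(\xi)}^2\lesssim K^{2\xi}|g|^2$. By (F2),

$$\Phi S_\xi\Phi^T\gtrsim NK^{-2\xi-d}I.$$

Then (5) yields $\Phi S_\nu\Phi^T\lesssim K^{2(\xi-\nu)}\Phi S_\xi\Phi^T$. Hence $\mathcal I_\xi\lesssim MK^{2(\xi-\nu)}$, and Lemma 2 applies. ∎

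## Appendix F. Proof of Theorem 6

The constants in Lemmas 1–3 and in the upper bound of Theorem 4 are uniform over $\xi\in[\xi_0,\xi_1]$. This is because $D$ and the wavelets are fixed, and the geometric series involved have ratios bounded away from one.

(i) Put $M'=cM/\log N$, and stack the distinct rows of all sketches $\Phi_{L,G,K}$ satisfying (2) and $G^d\le M'$. The contrast rows depend only on $(G,K)$, and the polynomial rows only on $L$. There are $O(\log N)$ values of $K$, and the sums over $G$ and $L$ are geometric. So there are $O(M'\log N)$ rows, which is at most $M$ for small $c$.

Since $M'\lesssim\ell_N^{-d}$, the stack contains the sketch of Theorem 4 with budget $M'$ for every $\xi$. The claim follows because $\theta_\xi(M')\asymp\theta_\xi(M/\log N)$. It is trivial when $M'$ is bounded.

(ii) Put $\rho_\xi=K_\xi^{2(\xi-\nu)}=NK_\xi^{-2\nu-d}$ and $b=2\xi_0+d$. We prove that every fixed $\Phi$ satisfies

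$$\int_{\xi_0}^{\xi_1}\frac{\mathcal I_\xi(\Phi)}{\rho_\xi}\,d\xi\lesssim\frac M{\log N}. \tag{15}$$

Apply (5) with $(\alpha,\beta,K)=(\xi_0,\xi,K_\xi)$. This gives $S_{\xi_0}\lesssim NK_\xi^{-b}(I+S_\xi)$, and hence

$$I+S_\xi\gtrsim I+N^{-1}K_\xi^bS_{\xi_0}.$$

Rotate the orthonormal rows $\Phi_i$ so that $\Phi S_{\xi_0}\Phi^T$ is diagonal, with entries $N\kappa_i^{-b}$, where $\kappa_i=\infty$ is allowed. This rotation does not depend on $\xi$. Since $\|S_{\xi_0}\|\lesssim N$, we have $\kappa_i\gtrsim1$. Therefore

$$\mathcal I_\xi(\Phi)\lesssim\tau^2M+\sum_i\frac{\Phi_iS_\nu\Phi_i^T}{1+(K_\xi/\kappa_i)^b}.$$

Let $\bar\kappa_i$ be the point of $[1,1/\ell_N]$ nearest to $\kappa_i$, so that $\bar\kappa_i\lesssim\kappa_i$. Applying (5) with $(\alpha,\beta,K)=(\nu,\xi_0,\bar\kappa_i)$ gives $\Phi_iS_\nu\Phi_i^T\lesssim N\bar\kappa_i^{-2\nu-d}$. Since $K_\xi\le1/\ell_N$, we also have $1+(K_\xi/\bar\kappa_i)^b\le2\{1+(K_\xi/\kappa_i)^b\}$. Consequently,

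$$\frac{\mathcal I_\xi(\Phi)}{\rho_\xi}\lesssim\frac M{\rho_\xi}+\sum_iF(K_\xi/\bar\kappa_i),\qquad F(v)=\frac{v^{2\nu+d}}{1+v^b}.$$

Because $2\nu+d<b$, the integral $\int_0^\infty F(v)\,dv/v$ is finite. Moreover,

$$\Big|\frac{d\log K_\xi}{d\xi}\Big|=\frac{2\log N}{(2\xi+d)^2}.$$

Each of the at most $M$ summands therefore integrates over $\xi$ to $O(1/\log N)$. Finally, $\rho_\xi\ge\rho_{\xi_0}\ge\log N$ for large $N$. This proves (15).

Take expectations over $\Phi$ in (15). By Markov's inequality, $\mathbb E\,\mathcal I_\xi\lesssim\rho_\xi M/\log N$ on at least half of $[\xi_0,\xi_1]$. Lemma 2 completes the proof. ∎
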